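# Sharp Sample Size Thresholds for Gaussian Knockoff Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the generation of model-X knockoffs for $p$ Gaussian covariates with unknown covariance, from $n$ labeled and $u$ unlabeled observations. The best existing construction needs $n+u>2p$. We show that, to first order, the necessary and sufficient number of unlabeled observations is $\min\{p,(2p-n)_+\}$.

For $n\le p$ we construct exactly valid knockoffs, well separated from the original covariates, from $(1+\delta)p$ unlabeled observations. Conversely, with at most $(1-\delta)p$ unlabeled observations, every approximately valid generator must in the worst case return near-copies of all but $(n+u-p)_++o(p)$ covariates. The lower bound comes from a Bayesian testing problem in which knowledge of the true covariance substitutes for access to the unlabeled data. The construction rests on a duality between two random matrix ensembles.

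## 1 Introduction

Selecting the features that influence a response, with a guarantee on false discoveries, is a basic task in supervised learning. Model-X knockoffs [CFJL18], which extend the fixed-design method of [BC15], reduce this task to sampling. For each column $X_j$ of the design one draws a synthetic column $\tilde X_j$, so that exchanging real columns with their partners leaves the joint law unchanged. A wide range of learning algorithms can then be used to compare the two, and the false discovery rate is controlled however the response depends on the covariates.

The sampler needs the law of the covariates. In practice this law is learned, often with the help of unlabeled data [RSC20]. Barber, Candès and Samworth [BCS20] bound the resulting loss of error control in terms of errors in the estimated conditional laws, and Fan, Gao and Lv [FGL23] give guarantees for particular test statistics. For Gaussian covariates with unrestricted covariance, the strongest result is due to Huang and Janson [HJ20]. By conditioning on a sufficient statistic, they obtain exactly valid knockoffs whenever the labeled and unlabeled observations together number more than $2p$.

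Less is known about necessity. The converse in [BCS20] concerns a given sampler whose conditional laws are wrong. Other negative results show that particular families of knockoffs lose power on correlated designs [LF21, SJ22]. To our knowledge, no lower bound on the sample size applies to all samplers. In particular, it has not been known whether $2p$ observations are required, either for exact or for approximate validity. We answer this question.

### 1.1 Our Contributions

A generator receives $n$ labeled and $u$ unlabeled rows from $\mathcal N(0,\Sigma)$ and outputs knockoffs for the labeled rows. Its *error* is the total variation distance caused by swapping one column, averaged over columns. The useless choice $\tilde X=X$ has no error, so we also track the *yield*: the expected fraction of columns with $\|\tilde X_j-X_j\|^2\ge sn$. Let $\mathcal C_\kappa=\{\Sigma:\kappa^{-1}I\preceq\Sigma\preceq\kappa I\}$. Theorems 1 and 2 determine the best possible yield.

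**Corollary 1.** *Let $n/p\to\alpha\in(0,\infty)$ and $u/p\to\beta\in[0,\infty)\setminus\{1\}$, and fix $\kappa>1$. For all sufficiently small $s>0$,*

$$
\sup_{\mathsf{Gen}}\ \liminf_{p\to\infty}\ \inf_{\Sigma\in\mathcal C_\kappa}\mathrm{Yield}_s(\mathsf{Gen},\Sigma)=
\begin{cases}\min\{1,(\alpha+\beta-1)_+\}&\text{if }\beta<1,\\ 1&\text{if }\beta>1,\end{cases}
$$

*where the supremum is over sequences of generators whose error tends to zero uniformly on $\mathcal C_\kappa$. It is attained by generators that are exactly valid for every $\Sigma\succ0$.*

When $n\ge p$, the requirement of [HJ20] is therefore optimal to first order, even for approximate validity. When $n<p$ it is not optimal, and the best yield jumps at $u=p$. For example, take $n=0.1p$. The best yield is $9\%$ at $u=0.99p$ and $100\%$ at $u=1.01p$, whereas the earlier construction needs $u>1.9p$. Proposition 2 shows that the threshold remains at $u\sim p$ when $n=o(p)$.

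For the lower bound, we ask a verifier who knows $\Sigma$ to detect a swap. Bounding total variation from below by a gap between Bayes risks is one half of Le Cam's randomization criterion [LC64], which Chatterji, Bartlett and Long [CBL22] used to prove lower bounds for sampling algorithms. Our main difficulty is that the verifier never sees the unlabeled data. We show that under a conjugate prior it can nevertheless estimate the functions of those data that it needs.

Section 2 sets up the problem, and Section 3 describes the verifier. Section 4 proves the lower bound, and Section 5 gives the new generator. Section 6 lists open problems. Supporting results are proved in the appendices.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the nuclear norm and $M^+$ for the pseudoinverse. The Wishart law in dimension $p$ with $k$ degrees of freedom and scale $V$ is $\mathcal W_p(k,V)$. Positive constants $c,C$ may change between lines and depend on fixed parameters such as $\alpha,\beta,\kappa,s$, but not on $p$. "With high probability" means with probability tending to one, and $o_P$ refers to convergence in probability.

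## 2 Definitions and Problem Set-up

Let $X\in\mathbb R^{n\times p}$ and $U\in\mathbb R^{u\times p}$ have independent $\mathcal N(0,\Sigma)$ rows. Put

$$
N=n+u,\qquad Z=\begin{pmatrix}X\\U\end{pmatrix},\qquad W=Z^\top Z,\qquad R=U^\top U=W-X^\top X .
$$

The map $\mathrm{swap}_j$ exchanges the $j$th columns of a pair $(X,\tilde X)$.

**Definition 1.** A *generator* $\mathsf{Gen}$ is a probability kernel from $Z$ to $\tilde X\in\mathbb R^{n\times p}$ that does not depend on $\Sigma$. It is *exact* if $\mathrm{swap}_j(X,\tilde X)$ has the law of $(X,\tilde X)$ for all $j$ and all $\Sigma\succ0$.

Single swaps generate all swaps, so exactness is the usual model-X condition. We write $D=\tilde X-X$, with columns $D_j$.

**Definition 2.** The *error* and the *yield* of a generator are

$$
\mathrm{Err}(\mathsf{Gen},\Sigma)=\frac1p\sum_{j=1}^p\mathrm{TV}\big((X,\tilde X),\mathrm{swap}_j(X,\tilde X)\big),\qquad
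\mathrm{Yield}_s(\mathsf{Gen},\Sigma)=\frac1p\sum_{j=1}^p\mathbb P\big(\|D_j\|^2\ge sn\big).
$$

Small error is a weak requirement. It involves only the labeled rows and one swap at a time. The $j$th distance, say $\varepsilon_j$, is the largest value of $\mathbb P(w>0)-\mathbb P(w<0)$ over statistics $w$ that change sign under $\mathrm{swap}_j$. It thus measures the failure of the sign symmetry on which the knockoff filter relies.

To see why the yield matters, let the response be $y\sim\mathcal N(X\gamma,I)$. Swapping column $j$ changes this law by at most $|\gamma_j|\|D_j\|/2$ in total variation. Hence every statistic $w(X,\tilde X,y)$ that changes sign under $\mathrm{swap}_j$ satisfies

$$
\mathbb E\big[\operatorname{sign}(w)\,\mathbf 1\{\|D_j\|^2<sn\}\big]\le\varepsilon_j+|\gamma_j|\sqrt{sn}/2 .
$$

An effect of order $n^{-1/2}$ therefore behaves like a null when its knockoff is a near-copy.

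Taking the mean to be zero only strengthens the lower bounds. In the constructions, an unknown mean costs one unlabeled row. Indeed, let $\bar z$ be the mean of all rows. The rows of $(I+\mathbf 1\mathbf 1^\top/u)^{1/2}(X-\mathbf 1\bar z^\top)$, together with $u-1$ orthonormal contrasts of the rows of $U$, form a centered sample independent of $\bar z$. This transformation acts on each column separately.

We use the following bound repeatedly [DS01]. If $k\le l$, then with probability at least $1-2e^{-x^2/2}$ the singular values of a $k\times l$ standard Gaussian matrix lie in

$$
\big[\sqrt l-\sqrt k-x,\ \sqrt l+\sqrt k+x\big].\tag{1}
$$

## 3 A Reduction to a Bayesian Testing Problem

In this section, in the proof of Theorem 1, and in Appendices A and B.1, we divide $Z$ and $\tilde X$ by $\sqrt p$. The rows of $Z$ then have covariance $\Sigma/p$. Fix a generator and a positive integer $\lambda$, and consider the following experiment.

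1. Draw $\Sigma^{-1}\sim\mathcal W_p(\lambda p,I/(\lambda p))$, and then draw $Z$ and $\tilde X$.
2. Independently draw a uniform index $J\in\{1,\dots,p\}$ and a fair bit $\xi$. Let $(X^*,\tilde X^*)$ equal $(X,\tilde X)$ if $\xi=0$, and $\mathrm{swap}_J(X,\tilde X)$ if $\xi=1$.
3. Independently draw a uniform $(\lambda p+N)\times p$ matrix $O$ with orthonormal columns. Put $\Gamma=O\Sigma^{-1/2}$, and split its rows into halves $\Gamma_1,\Gamma_2$.

The verifier sees $(X^*,\tilde X^*,J,\Gamma)$ and tries to guess $\xi$. We now describe a class of quantities that it can estimate. Let $A=(W+\lambda I)^{-1}$. All objects below are sequences indexed by $p$, and vectors and scalars count as matrices.

**Definition 3.** A random matrix is *1-visible* if it is a function of $(X^*,\tilde X^*,J)$ and its norm is at most a constant with high probability. It is *2-visible* if it may also depend on $\Gamma_1$. A matrix $M$ is *$i$-accessible* if, for every $\eta>0$, it is with high probability within operator norm $\eta$ of a sum of products

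$$
V_0AV_1A\cdots AV_k
$$

with $i$-visible factors $V_l$. The number and lengths of the products may depend on $\eta$, but not on $p$.

Accessible matrices are bounded with high probability. They are closed under sums, products, transposes and perturbations of norm $o_P(1)$. By the Weierstrass theorem, $g(M)$ is accessible whenever $M$ is symmetric and accessible and $g$ is a fixed continuous function.

**Proposition 1 (Transfer criterion).**

*(a) Let $M$ be $i$-accessible. Let $v_k,w_k$, for $k\le p$, be $i$-visible vectors whose largest norm is at most a constant with high probability. Then all the numbers $v_k^\top Mw_k$ can be estimated from $(X^*,\tilde X^*,J,\Gamma_1,\dots,\Gamma_i)$ with largest error $o_P(1)$.*

*(b) Suppose that $\mathbb E\,\mathrm{Err}(\mathsf{Gen},\Sigma)\to0$ under the prior. If a 2-accessible scalar tends to zero in probability given $\xi=0$, then it also does so given $\xi=1$.*

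The proof is in Appendix A. Part (a) holds because, given the data, $\Gamma$ is a fresh Gaussian sample with covariance $A/p$. This sample is too small to estimate $A$ in operator norm, but it suffices for bilinear forms. Part (b) then turns identities satisfied by the real data into constraints on the knockoffs.

## 4 Lower Bounds for Knockoff Generators

Our main lower bound is the following.

**Theorem 1.** *Let $n/p\to\alpha\in(0,\infty)$ and $u/p\to\beta\in[0,1)$, and fix $\kappa>1$ and $s>0$. If $\sup_{\Sigma\in\mathcal C_\kappa}\mathrm{Err}(\mathsf{Gen},\Sigma)\to0$, then*

$$
\limsup_{p\to\infty}\ \inf_{\Sigma\in\mathcal C_\kappa}\mathrm{Yield}_s(\mathsf{Gen},\Sigma)\le(\alpha+\beta-1)_+ .
$$

The generator may use unlimited computation. Since $\kappa$ can be arbitrarily close to one, the obstruction is present even when the covariates are nearly uncorrelated.

**What if there are very few labeled rows?** A separate bound, proved in Appendix B.2, covers $n=o(p)$. It assumes validity over the whole Gaussian model, which is the guarantee given in [HJ20].

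**Proposition 2.** *If $N<p$ and $\mathrm{Err}(\mathsf{Gen},\Sigma)\le\varepsilon$ for all $\Sigma\succ0$, then $\mathrm{Yield}_s(\mathsf{Gen},I)\le\sqrt{\varepsilon p/(p-N)}$ for every $s>0$.*

### Proof Details for Theorem 1

We will extend each $D_j$ to a vector in $\mathbb R^N$. Two applications of Proposition 1 show that these extensions are nearly orthogonal to the other columns of $Z$ and to each other. A dimension count then finishes the proof.

**Preparations.** We may assume $N\ge p+1$ by adding unlabeled rows that the generator ignores. This replaces $\beta$ by $\max\{\beta,1-\alpha\}<1$ and leaves the claimed bound unchanged. By (1), we can choose $\lambda$ so that $\Sigma\in\mathcal C_\kappa$ with high probability. Then $\mathbb E\,\mathrm{Err}\to0$, and it suffices to bound the expected yield under the prior.

We may also assume that $\|D_j\|\le K$ for all $j$, where $K$ is a constant. Choose $K$ so that $\mathbb P(\|X_J\|>K/2)\to0$. The same then holds for $\tilde X_J$, so $\mathbb P(\|D_J\|>K)\to0$. Reset $\tilde X_j$ to $X_j$ whenever $\|D_j\|>K$. This map commutes with $\mathrm{swap}_J$ unless $\|D_J\|>K$. It therefore increases the expected error, and decreases the expected yield, by at most $o(1)$.

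By (1) and a union bound, the following event has high probability:

$$
\|Z\|\le C,\qquad U'U'^\top\succeq cI\ \text{ for every }U'\text{ obtained by deleting at most two columns of }U.\tag{2}
$$

All deterministic bounds below are made on this event. For nonnegative variables $f_j$ that are uniformly bounded on it, $f_J=o_P(1)$ is equivalent to $\sum_jf_j=o_P(p)$.

Let $P$ be the orthogonal projection onto $\ker U$, and $P_j$ the one onto $\ker U\cap e_j^\perp$. Let $R_j$ be $R$ with row and column $j$ set to zero. The shortest vector in $\ker U$ whose $j$th coordinate is one is

$$
x_j=\frac{Pe_j}{P_{jj}}=e_j-R_j^+Re_j,\qquad\text{and}\qquad P_j=P-P_{jj}\,x_jx_j^\top .\tag{3}
$$

By (2), the nonzero eigenvalues of $R$ and $R_j$ lie in $[c,C]$, and $1/P_{jj}=\|x_j\|^2\le C$. The same argument with one more column deleted gives $(P_j)_{kk}\ge c$ for $k\ne j$. Define

$$
b_j=X^\top D_j,\qquad\theta_j=\langle b_j,x_j\rangle,\qquad h_j=b_j-\theta_je_j .
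$$

These all have bounded norm. Let $\Theta=\operatorname{diag}(\theta_j)$, and let $H=X^\top D-\Theta$, whose columns are the $h_j$. By (3),

$$
\langle h_j,x_j\rangle=0,\qquad Ph_j=P_jb_j .\tag{4}
$$

Finally, put $D^*=\tilde X^*-X^*$ and $R^*=W-X^{*\top}X^*$. When $\xi=1$,

$$
X^*=X+D_Je_J^\top,\qquad D_J^*=-D_J,\qquad R^*=R-b_Je_J^\top-e_Jb_J^\top-\|D_J\|^2e_Je_J^\top .\tag{5}
$$

The spectrum of $A$ is bounded away from zero, so $W=A^{-1}-\lambda I$ is 1-accessible, and so is $R^*$. For either value of $\xi$, zeroing row and column $J$ of $R^*$ gives $R_J$. Because of the spectral gap, $R_J^+$ and $P_J=I-R_JR_J^+-e_Je_J^\top$ are also 1-accessible.

**Step 1: a constraint on each column.** Consider the accessible scalar

$$
\Psi_1=e_J^\top R^*P_JX^{*\top}D_J^* .
$$

If $\xi=0$, it vanishes because $RP_J=0$. If $\xi=1$, then (5) and $P_Je_J=0$ give $\Psi_1=\|P_Jb_J\|^2$. Since $(Z,\tilde X,J)$ is independent of $\xi$, Proposition 1(b) and (4) show that $\|Ph_J\|=o_P(1)$. Moreover, $\sum_j\|H^\top x_j\|^2\le C\|PH\|_F^2$ by (3). Therefore

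$$
\|PH\|_F^2=o_P(p),\qquad\|H^\top x_J\|=o_P(1).\tag{6}
$$

**Step 2: estimating $\Theta$.** For $k\ne J$, let

$$
\theta_k'=\frac{e_k^\top P_JX^{*\top}D_k^*}{(P_J)_{kk}}=\frac{e_k^\top P_Jb_k}{(P_J)_{kk}} .
$$

By Proposition 1(a), these ratios can be estimated with largest error $o_P(1)$ without using $\Gamma_2$. Equations (3) and (4) give $e_k^\top Ph_k=0$, so

$$
|\theta_k'-\theta_k|=\frac{|e_k^\top P_Jh_k|}{(P_J)_{kk}}=\frac{P_{JJ}\,|(x_J)_k|\,|\langle x_J,h_k\rangle|}{(P_J)_{kk}}\le C\|H^\top x_J\| .
$$

The right side is $o_P(1)$ and does not depend on $k$. Let a subscript "$-$" denote deletion of column $J$. We have shown that $\Theta_-$ is within operator norm $o_P(1)$ of a 2-visible matrix, so it is 2-accessible.

**Step 3: a constraint on pairs of columns.** The norm of $D$ need not be bounded, so we introduce $\Pi=(I+D_-^\top D_-)^{-1/2}$. Since $D^*_-=D_-$, both $\Pi$ and $\Pi D_-^\top$ are 1-visible, with norm at most one. The scalar

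$$
\Psi_2=\big\|\Pi\,(D_-^\top X^*-\Theta_-^\top)\,(e_J-R_J^+R^*e_J)\big\|^2
$$

is thus 2-accessible. If $\xi=0$, it equals $\|\Pi H_-^\top x_J\|^2$, which is $o_P(1)$ by (6).

If $\xi=1$, then by (5) the middle factor is $H_-^\top+D_-^\top D_Je_J^\top$. The last factor is $x_J+R_J^+b_J$, whose $J$th coordinate is one. Proposition 1(b) and (6) now give

$$
\big\|\Pi\,(D_-^\top D_J+H_-^\top R_J^+b_J)\big\|=o_P(1).\tag{7}
$$

We claim that

$$
R_J^+b_J=R^+h_J-(R^+h_J)_J\,x_J .\tag{8}
$$

Call the right side $w$. It satisfies $w_J=0$ and $P_Jw=0$, so it lies in the range of $R_J$. By (4), $Rw=h_J-P_Jb_J$. Hence $R_Jw=(I-e_Je_J^\top-P_J)b_J=R_JR_J^+b_J$, which proves (8).

Define $G=D^\top D+H^\top R^+H$, and let $g$ be its $J$th column with the diagonal entry removed. Substituting (8) into (7), and using (6) once more, we obtain

$$
\|\Pi g\|=o_P(1).\tag{9}
$$

**Step 4: $G$ is nearly diagonal.** Let $M=I+G$, so that $1\le M_{jj}\le C$ and $(M^{-1})_{jj}\le1$. Deleting row and column $J$ from $M$ leaves a matrix that dominates $\Pi^{-2}$. The Schur complement formula therefore gives

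$$
0\le M_{JJ}-\frac1{(M^{-1})_{JJ}}\le\|\Pi g\|^2 .
$$

Multiplying by $(M^{-1})_{JJ}$ and using (9), we find that $\sum_jM_{jj}(M^{-1})_{jj}=p+o_P(p)$.

Let $S$ be the diagonal part of $G$, and let $\mu_1,\dots,\mu_p$ be the eigenvalues of $(I+S)^{-1/2}M(I+S)^{-1/2}$. Then $\sum_i\mu_i=p$ and $\sum_i\mu_i^{-1}=p+o_P(p)$. By the Cauchy–Schwarz inequality,

$$
\sum_i|\mu_i-1|\le\Big(\sum_i\mu_i\Big)^{1/2}\Big(\sum_i(\mu_i-2+\mu_i^{-1})\Big)^{1/2}=o_P(p).
$$

As $\|S\|\le C$, it follows that

$$
\|G-S\|_*=o_P(p).\tag{10}
$$

**Step 5: counting dimensions.** Extend $D$ to $N$ rows by setting

$$
\bar D=\begin{pmatrix}D\\-UR^+H\end{pmatrix},\qquad\text{so that}\qquad\bar D^\top\bar D=G,\qquad Z^\top\bar D=\Theta+PH .
$$

Let $T=\{j:\|D_j\|^2\ge sn/p\}$ be the set of columns counted by the yield. Write $\bar D_T,\Theta_T$ for the corresponding columns, and $S_T$ for the principal submatrix. The Gram matrix of $(Z,\bar D_T)$ has rank at most $N$. By (6), (10) and $\|PH\|_*\le\sqrt p\,\|PH\|_F$, it is within nuclear norm $o_P(p)$ of

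$$
\begin{pmatrix}W&\Theta_T\\ \Theta_T^\top&S_T\end{pmatrix}.
$$

For large $p$ we have $S_T\succeq(s\alpha/2)I$. Block elimination, which here is a congruence by a matrix of bounded norm, turns the displayed matrix into

$$
\begin{pmatrix}W-\Lambda&0\\0&S_T\end{pmatrix},\qquad\Lambda=\Theta_TS_T^{-1}\Theta_T^\top .\tag{11}
$$

Thus (11) is also within nuclear norm $o_P(p)$ of a matrix of rank at most $N$. For any fixed $\eta>0$, at most $N+o_P(p)$ of its singular values exceed $\eta$.

The matrix $\Lambda$ is diagonal and has bounded norm. Fix $\delta>0$. Lemma 4 in Appendix B.1 provides $\eta\in(0,s\alpha/2)$ such that, with high probability and simultaneously for all such $\Lambda$, at least $(1-\delta)p$ singular values of $W-\Lambda$ exceed $\eta$. Consequently,

$$
(1-\delta)p+|T|\le N+o_P(p).
$$

Since $|T|/p\le1$ and $\delta$ is arbitrary, the expected yield is at most $(N-p)/p+o(1)$. ∎

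## 5 Generators That Attain the Bound

We first record what the existing method gives. The next lemma applies the construction of [BC15, HJ20] to as many columns as fit, and is proved in Appendix C.

**Lemma 1.** *Let $N>p$. There is an exact generator such that, for each $j\le\min\{p,N-p\}$, we have $\|D_j\|^2\ge(n/N)\lambda_{\min}(W)$ with probability at least $1-Ce^{-cn}$.*

Once $u$ exceeds $p$, we can do better.

**Theorem 2.** *For every $\delta\in(0,1)$ there are $c,C>0$ with the following property. If $n\le p$ and $u\ge(1+\delta)p$, then there is an exact generator such that, for every $\Sigma\succ0$ and every unit vector $v$,*

$$
\mathbb P\big(\|(\tilde X-X)v\|^2\ge c\,n\,\lambda_{\min}(\Sigma)\big)\ge1-Ce^{-cn}.
$$

Taking $v=e_j$ gives separation of every column. For comparison, the Gaussian knockoffs of [CFJL18], which know $\Sigma$, satisfy $\min_j\mathbb E\|D_j\|^2\le4n\lambda_{\min}(\Sigma)$.

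**Proof of Corollary 1.** Theorem 1 and the bound $\mathrm{Yield}_s\le1$ give one direction. For the other, there is nothing to prove if $\alpha+\beta\le1$. If $\alpha+\beta>1$, then (1) gives $\lambda_{\min}(W)\ge cN$ with high probability, so Lemma 1 attains $\min\{1,\alpha+\beta-1\}$. This leaves only the case $\alpha<1<\beta$, which is covered by Theorem 2. ∎

### Proof Details for Theorem 2

As in [HJ20], we condition on $W$. We then express $X$ as a latent center plus Gaussian noise, and reflect $X$ through that center. Latent variables are a familiar source of knockoffs [GGZ19], and reversing the heat flow to extract a Gaussian component is a technique from random matrix theory [EPRSY10]. Here the reversed flow has an exact formula, and we show that its negative part is negligible.

**Preparations.** We may take $p$ large, since otherwise the claim holds for $\tilde X=X$ after increasing $C$. We may also assume $n\ge\delta p/4$. If this fails, treat enough unlabeled rows as labeled, and delete their knockoffs at the end. Deleting rows preserves exactness. The generator below commutes with rotations of the labeled rows, so $Dv$ has a uniformly random direction. The original rows therefore keep at least half of their proportional share of $\|Dv\|^2$, except with probability $Ce^{-cn}$.

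Discard unlabeled rows so that $(1+\delta/2)p\le u\le2p$ and $a=(u-p-1)/2$ is an integer. Put $\ell=\lambda_{\min}(W)$ and

$$
B=B(X)=\begin{pmatrix}I_n&X/\sqrt\ell\\X^\top/\sqrt\ell&W/\ell\end{pmatrix}.
$$

The joint density of $(X,R)$ is proportional to $(\det R)^a\exp(-\operatorname{tr}(\Sigma^{-1}W)/2)$. Since $\det B=\ell^{-p}\det R$, the density of $X$ given $W$ is proportional to

$$
(\det B)^a\,\mathbf 1\{B\succ0\},\tag{12}
$$

whatever the value of $\Sigma$.

We have $B\succeq(1-\|XW^{-1/2}\|)I$, and

$$
\|XW^{-1/2}\|^2=\max_{w\ne0}\frac{\|Xw\|^2}{\|Xw\|^2+\|Uw\|^2}.
$$

The law of this maximum does not depend on $\Sigma$. By (1), there is $r=r(\delta)>0$ such that, with probability at least $1-Ce^{-cp}$,

$$
B\succeq8rI,\qquad\ell\ge cp\,\lambda_{\min}(\Sigma).\tag{13}
$$

**The auxiliary variables.** For $\tau>0$, let $\nu$ be the law of an independent pair $(\Xi,t)$. Here $\Xi$ is a symmetric matrix of order $n+p$ and $t\in\mathbb R^a$, with densities proportional to

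$$
\exp\Big(-\frac{\operatorname{tr}\Xi^2}{2\tau}\Big)\qquad\text{and}\qquad\prod_{k<l}(t_k-t_l)^4\exp\Big(-\frac{\|t\|^2}{\tau}\Big).
$$

Partition $\Xi$ into blocks like $B$, and call its upper right block $E$. Define

$$
F(B,t)=\prod_{l=1}^a\det(B+t_lI).
$$

**Lemma 2.** *For every symmetric $B$, we have $\mathbb E_\nu F(B+\Xi,t)=(\det B)^a$.*

This is a form of the known duality between the Gaussian orthogonal and symplectic ensembles [BH01, Des09]. Appendix C gives a direct proof, and also proves the next lemma.

The integrand in Lemma 2 can be negative. To control this, let $\nu_B$ be the probability measure proportional to $|F(B+\Xi,t)|\,d\nu$. Let $\mathcal K$ be the event that every block of $\Xi$ has norm at most $r$ and that $\max_l|t_l|\le r$. On $\mathcal K$ we have $\|\Xi\|\le2r$.

**Lemma 3.** *There are $c_1,c_2>0$, depending only on $\delta$, such that for $\tau=c_1/p$, every symmetric $B$ and every unit vector $v$,*

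$$
\nu_B(\mathcal K^c)\le e^{-p},\qquad\nu_B(\|Ev\|\le c_2)\le e^{-p}.
$$

Fix this $\tau$, and suppose that $B\succeq4rI$. Then $F(B+\Xi,t)>0$ on $\mathcal K$. Put $z(B)=\mathbb E_\nu[F(B+\Xi,t)\mathbf 1_{\mathcal K}]$. The two lemmas give

$$
|(\det B)^a-z(B)|\le\frac{\nu_B(\mathcal K^c)}{\nu_B(\mathcal K)}\,z(B)\le2e^{-p}z(B).
$$

It follows that

$$
\rho(B):=(1-2e^{-p})\frac{z(B)}{(\det B)^a}\in[1-4e^{-p},1].
$$

**The generator.**

1. If $B\not\succeq4rI$, return $\tilde X=X$.
2. Draw $(\Xi,t)$ from $\nu_B$ conditioned on $\mathcal K$. Independently toss a coin with heads probability $\rho(B)$.
3. If the coin shows heads and $B+\Xi\succeq6rI$, *accept* and return $\tilde X=X+2\sqrt\ell\,E$. Otherwise return $\tilde X=X$.

**Exactness.** Condition on $W$. Multiply (12) by the conditional density of $(\Xi,t)$ and by the probability of acceptance. The factors $(\det B)^a$ and $z(B)$ cancel. On acceptance, the density of $(X,\Xi,t)$ with respect to $dX\,d\nu$ is therefore a constant multiple of

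$$
F(B(X)+\Xi,t)\ \mathbf 1_{\mathcal K}\ \mathbf 1\{B(X)+\Xi\succeq6rI\}.\tag{14}
$$

The condition $B(X)\succeq4rI$ does not appear because the two indicators imply it.

Consider the linear involution

$$
(X_j,E_j)\longmapsto(X_j+2\sqrt\ell\,E_j,\,-E_j),
$$

with all other variables fixed. It preserves the measure $dX\,d\nu$, the matrix $B(X)+\Xi$, and the norm of each block of $\Xi$. It therefore preserves (14). Its effect on $(X,\tilde X)$ is $\mathrm{swap}_j$. Outside the acceptance event we have $\tilde X=X$, which every swap leaves unchanged. Hence the generator is exact.

**Separation.** On the event (13), both matrix conditions in the generator hold, so it accepts with probability at least $1-4e^{-p}$. By Lemma 3, $\|Ev\|>c_2$ except with probability $2e^{-p}$. When all of these events occur,

$$
\|Dv\|^2=4\ell\|Ev\|^2\ge cp\,\lambda_{\min}(\Sigma).
$$

Since $n\le p$, this proves the theorem. ∎

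## 6 Discussion and Open Problems

Our results locate the threshold to first order. The width of the transition around $u=p$ remains open, as does the best yield at a fixed positive error.

We have not optimized the separation constant in Theorem 2. Separation is needed for power but does not determine it [SJ22], so it would be useful to compute the power of the new generator in specific regression models. An efficient implementation is also of interest. After the $t_l$ are ordered, the draw in step 2 is from an explicit log-concave density on a convex body, for which general samplers exist [LV07]. Omitting the coin avoids computing $z(B)$ and changes the output law by at most $4e^{-p}$.

Finally, Theorem 1 concerns exchangeability, which protects all test statistics at once. A particular statistic can control false discoveries under weaker conditions [FGL23]. The sample size needed for a prescribed family of statistics is a natural next question.

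## A Proof of Proposition 1

As a function of $\Sigma^{-1}$, the product of the prior density and the likelihood is proportional to

$$
(\det\Sigma^{-1})^{(\lambda p+N-p-1)/2}\exp\Big(-\frac p2\operatorname{tr}\big(\Sigma^{-1}(W+\lambda I)\big)\Big).
$$

The generator does not use $\Sigma$. Hence, given $(Z,\tilde X,J,\xi)$, the matrix $\Gamma^\top\Gamma=\Sigma^{-1}$ has law $\mathcal W_p(\lambda p+N,A/p)$. The conditional law of $\Gamma$ is invariant under left rotations, so its rows are conditionally independent with law $\mathcal N(0,A/p)$.

*Part (a).* First let $M=V_0AV_1\cdots AV_m$. Condition on $(Z,\tilde X,J,\xi)$, and also on $\Gamma_1$ if $i=2$. This fixes $A$ and all visible objects, and we may assume that their norms are bounded.

Split $\Gamma_i$ into $m$ batches of at least $cp$ rows each. Let $\hat A_l$ be $p$ times the empirical second moment matrix of batch $l$. These matrices are independent and have mean $A$. By (1), their norms are bounded with high probability. For fixed vectors $v,w$ of bounded norm and fixed $\eta>0$, Bernstein's inequality gives

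$$
\mathbb P\big(|v^\top(\hat A_l-A)w|>\eta\big)\le2e^{-cp}.\tag{15}
$$

Set $\hat M=V_0\hat A_1V_1\cdots\hat A_mV_m$. Then

$$
\hat M-M=\sum_{l=1}^m\big(V_0\hat A_1\cdots\hat A_{l-1}V_{l-1}\big)(\hat A_l-A)\big(V_lA\cdots AV_m\big).
$$

In the $l$th term, the outer factors are independent of batch $l$. Applying (15) conditionally, with a union bound over $k$ and $l$, gives $\max_k|v_k^\top(\hat M-M)w_k|=o_P(1)$.

The same conclusion holds for finite sums of products. For a general accessible $M$, use the approximations in Definition 3 and let $\eta$ tend to zero sufficiently slowly.

*Part (b).* Let $\Psi$ be the scalar, and let $\hat\Psi$ be its estimate from part (a). The laws of the verifier's observations given $\xi=0$ and given $\xi=1$ are within total variation distance $\mathbb E\,\mathrm{Err}(\mathsf{Gen},\Sigma)$. Thus, for every $\eta>0$,

$$
\mathbb P(|\hat\Psi|>\eta\mid\xi=1)\le\mathbb P(|\hat\Psi|>\eta\mid\xi=0)+o(1)=o(1).
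$$

Since $\hat\Psi-\Psi=o_P(1)$ under both values of $\xi$, the claim follows. ∎

## B Additional Proof Details for the Lower Bounds

### B.1 Diagonal Perturbations of a Wishart Matrix

A classical fact in factor analysis is that changing the diagonal of a generic symmetric matrix can reduce its rank only slightly [Led37, Sha82]. We need a stable version.

**Lemma 4.** *Let $p+1\le N\le Cp$ and $W\sim\mathcal W_p(N,\Sigma/p)$, and fix $\delta,L>0$. For all sufficiently small $\eta>0$, the following holds with high probability, uniformly over $\Sigma\in\mathcal C_\kappa$. For every diagonal $\Lambda$ with $\|\Lambda\|\le L$, fewer than $\delta p$ eigenvalues of $W-\Lambda$ lie in $[-\eta,\eta]$.*

*Proof.* By (1), we may restrict to $\|W\|\le C$. We use two standard formulas [Mui82, Section 3.2], in which $\Gamma_p$ is the multivariate gamma function.

First, on this set the Wishart density satisfies

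$$
\frac{(\det W)^{(N-p-1)/2}\,e^{-p\operatorname{tr}(\Sigma^{-1}W)/2}}{\det(2\Sigma/p)^{N/2}\,\Gamma_p(N/2)}\le\frac{e^{Cp^2}p^{Np/2}}{\Gamma_p(N/2)} .
$$

Second, Lebesgue measure on symmetric matrices induces the density

$$
\frac{\pi^{p^2/2}}{\Gamma_p(p/2)}\prod_{i<j}|\mu_i-\mu_j|
$$

on ordered eigenvalues. For $p\le k\le Cp$, Stirling's formula gives

$$
\log\Gamma_p(k/2)\ge\Big(\frac{kp}2-\frac{p(p-1)}4\Big)\log p-Cp^2 .
$$

Applying this with $k=N$ and $k=p$ shows that $p^{Np/2}/(\Gamma_p(N/2)\Gamma_p(p/2))\le e^{Cp^2}$.

Now fix $\Lambda$ and put $q=\lceil\delta p\rceil$. Translation by $\Lambda$ preserves Lebesgue measure, and all eigenvalues of $W-\Lambda$ are bounded. If $q$ of them lie in $[-2\eta,2\eta]$, then $\binom q2$ factors in the product above are at most $4\eta$. This event therefore has probability at most $e^{Cp^2}(4\eta)^{\binom q2}$, where $C$ does not depend on $\eta$. For small enough $\eta$ and large $p$, this is at most $e^{-p^2}$.

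Take a union bound over an $\eta$-net of at most $(2L/\eta+1)^p$ diagonal matrices. Rounding $\Lambda$ to this net moves each eigenvalue by at most $\eta$. ∎

### B.2 Proof of Proposition 2

We compare Wishart laws with adjacent degrees of freedom, a device used by Eldan [Eld15] for inverse covariance estimation. Let $v$ be uniform on the unit sphere, and let $\Sigma=I-(1-\eta)vv^\top$ with $\eta\in[0,1]$. Let $Q_\eta$ be the law of $(Z,\tilde X,J)$ after averaging over $v$, where $J$ is an independent uniform index.

Under $Q_\eta$, the law of $Z$ is invariant under right rotations. Hence the law of $(Z,\tilde X,J)$ given $ZZ^\top$ does not depend on $\eta$. The matrix $ZZ^\top$ is distributed as $V+\eta gg^\top$, where $V\sim\mathcal W_N(p-1,I)$ and $g$ is an independent standard Gaussian vector. Since $V$ has a density, $Q_\eta\to Q_0$ in total variation as $\eta\to0$.

For $\eta>0$, consider the test $\|Xv\|\le\eta^{1/4}$. As $\eta\to0$, the original pair passes with probability tending to one, so the pair swapped at $J$ passes with probability at least $1-\varepsilon-o(1)$. If both pass, then $|v_J|\|D_J\|\le2\eta^{1/4}$. Since $v_J\ne0$ almost surely, we conclude that

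$$
Q_0(\|D_J\|^2\ge sn)\le\varepsilon .
$$

The likelihood ratio $dQ_1/dQ_0$ is proportional to $\det(ZZ^\top)^{1/2}$. Under $Q_0$, this square root is distributed as a product of independent $\chi_k$ variables with $p-N\le k\le p-1$. The identity $\mathbb E\chi_k\,\mathbb E\chi_{k+1}=k$ gives $(\mathbb E\chi_k)^2\ge k^2/(k+1)$. Therefore

$$
\mathbb E_{Q_0}\Big(\frac{dQ_1}{dQ_0}\Big)^2=\prod_{k=p-N}^{p-1}\frac k{(\mathbb E\chi_k)^2}\le\frac p{p-N}.
$$

Since $Q_1$ corresponds to $\Sigma=I$, the Cauchy–Schwarz inequality completes the proof. ∎

## C Additional Proof Details for the Generators

**Proof of Lemma 1.** Put $k=\min\{p,N-p\}$. Let $S$ be diagonal, with its first $k$ entries equal to $\lambda_{\min}(W)$ and the rest zero. The matrix $2S-SW^{-1}S$ is positive semidefinite of rank $k$. Write it as $L^\top L$, where $L\in\mathbb R^{k\times p}$ is a function of $W$.

Draw $V\in\mathbb R^{N\times k}$ uniformly among matrices whose columns are orthonormal and orthogonal to those of $Z$. Set $\tilde Z=Z(I-W^{-1}S)+VL$, and output its first $n$ rows. The Gram matrix of $(Z,\tilde Z)$ is

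$$
\begin{pmatrix}W&W-S\\W-S&W\end{pmatrix},
$$

which every swap leaves unchanged. The law of $(Z,\tilde Z)$ is invariant under left rotations, so it is determined by the law of this Gram matrix. This proves exactness.

For $j\le k$, the vector $\tilde Z_j-Z_j$ has squared length $2\lambda_{\min}(W)$ and a uniform direction. Its first $n$ coordinates carry at least a fraction $n/(2N)$ of that squared length, except with probability $Ce^{-cn}$. ∎

**Proof of Lemma 2.** Let $\Delta$ be the Laplacian on symmetric matrices for the Frobenius inner product. With $\partial_l=\partial/\partial t_l$, let

$$
\mathcal D=\sum_l\partial_l^2+4\sum_{k<l}\frac{\partial_k-\partial_l}{t_k-t_l}.
$$

Work at a point where the $t_l$ are distinct and the matrices $Y_l=(B+t_lI)^{-1}$ exist. Differentiating gives

$$
\frac{\partial_lF}F=\operatorname{tr}Y_l,\qquad\frac{\partial_l^2F}F=(\operatorname{tr}Y_l)^2-\operatorname{tr}(Y_l^2),
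$$

$$
\frac{\Delta F}F=\Big\|\sum_lY_l\Big\|_F^2-\frac12\sum_l\big[(\operatorname{tr}Y_l)^2+\operatorname{tr}(Y_l^2)\big].
$$

Since $Y_kY_l=-(Y_k-Y_l)/(t_k-t_l)$, these formulas show that $\Delta F=-\frac12\mathcal DF$.

Let $f(\tau)=\mathbb E_\nu F(B+\Xi,t)$. Both $\Xi$ and $t$ scale as $\sqrt\tau$. Integrating by parts against their densities, we obtain

$$
f'(\tau)=\frac1{2\tau}\mathbb E_\nu\Big[\langle\Xi,\nabla_BF\rangle+\sum_lt_l\,\partial_lF\Big]=\mathbb E_\nu\Big[\frac12\Delta F+\frac14\mathcal DF\Big]=0 .
$$

All these operations are justified because $F$ is a polynomial. Hence $f(\tau)=f(0)=(\det B)^a$. ∎

**Proof of Lemma 3.** Let $q$ be a nonzero polynomial of degree at most $k$ in a Gaussian vector. Hypercontractivity [Jan97, Theorem 5.10] gives $\|q\|_{L^4}\le3^{k/2}\|q\|_{L^2}$. Hölder's inequality then gives $\|q\|_{L^2}\le3^k\|q\|_{L^1}$. By Cauchy–Schwarz, every event $\mathcal A$ satisfies

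$$
\frac{\mathbb E[|q|\mathbf 1_{\mathcal A}]}{\mathbb E|q|}\le3^k\sqrt{\mathbb P(\mathcal A)}.\tag{16}
$$

We apply (16) to three conditional laws under $\nu_B$, using $n+p\le2p$ and $2a\le p$.

*The shifts.* Given all other variables, $t_l$ has the law $\mathcal N(0,\tau/2)$ reweighted by the absolute value of a polynomial of degree at most $n+p+4a\le4p$. Hence

$$
\nu_B\big(\max_l|t_l|>r\big)\le\sqrt2\,a\,3^{4p}e^{-r^2/(2\tau)}.
$$

*The matrix.* Fix a unit vector $w$. Under $\nu$, the variable $g=w^\top\Xi w$ has law $\mathcal N(0,\tau)$ and is independent of $\Xi-gww^\top$. Each determinant in $F(B+\Xi,t)$ is affine in $g$, so their product has degree at most $a$. Taking a union bound over a $1/4$-net of the sphere with at most $9^{2p}$ points gives

$$
\nu_B(\|\Xi\|>r)\le\sqrt2\,9^{2p}\,3^ae^{-r^2/(16\tau)}.
$$

If $\tau=c_1/p$ with $c_1$ small enough, these two bounds sum to at most $e^{-p}$. This proves the first claim.

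*The off-diagonal block.* Under $\nu$, the vector $Ev$ has law $\mathcal N(0,\tau I_n/2)$ and is independent of $E(I-vv^\top)$, the diagonal blocks and $t$. After an orthogonal change of basis it occupies one row and one column of $\Xi$, so $F(B+\Xi,t)$ has degree at most $2a$ in it. The Chernoff bound $\mathbb P(\chi_n^2\le\zeta^2n)\le(\sqrt e\,\zeta)^n$ and (16) give

$$
\nu_B\big(\|Ev\|\le\zeta\sqrt{n\tau/2}\big)\le3^p(\sqrt e\,\zeta)^{n/2}.
$$

Since $n\ge\delta p/4$, the right side is at most $e^{-p}$ for a small constant $\zeta$. The second claim follows with $c_2=\zeta\sqrt{\delta c_1/8}$. ∎
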